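# The Intrinsic Cost of Exact Invariance in ReLU Networks: Permutation, Rational and Real Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent no-free-lunch theorem asserts that ReLU networks need more computation to respect larger symmetry groups, but gives no rate. We study the least number of neurons in a ReLU network whose output is exactly invariant under a finite group $G$. Weights are arbitrary real numbers, layers need not be equivariant, and the input representation is free, provided that $G$ acts faithfully on the directions the output depends on. We determine this number up to a polynomial, for every $G$ and every depth. It is governed by (1) the minimal faithful *permutation* degree of $G$, for one or two hidden layers; (2) the minimal faithful *rational* degree, for any fixed number of hidden layers from three on; and (3) the minimal faithful *real* degree together with $\log|G|$, for unrestricted depth. The upper bound in (3) uses the classification of finite simple groups. Superpolynomial gaps separate the three regimes. In terms of $|G|$ alone, the best possible lower bound is of order $\log|G|/\log\log|G|$ at fixed depth and $\sqrt{\log|G|}$ at unrestricted depth.

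## 1 Introduction

Networks that respect a symmetry group are a standard tool for structured data (Cohen & Welling, 2016). The usual constructions average over the group or let it permute the hidden channels, and both can be expensive. It is natural to ask how much of this expense is caused by the symmetry itself.

Anonymous (n.d.) address this question by counting the *active hyperplanes* along which a ReLU network bends. Their no-free-lunch theorem (their Theorem 4.7) states that the cost of any ReLU network with a given symmetry grows with the size of the group. The statement is qualitative, and their quantitative results concern one hidden layer.

This paper determines how far that theorem can be strengthened. We define the *symmetry cost* $\mathcal C_L(G)$ as the least size of a network with at most $L$ hidden layers whose output is exactly $G$-invariant under some representation. To exclude degenerate cases such as constants, $G$ must act faithfully on the input directions that affect the output.

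We first prove that a second hidden layer saves at most a polynomial: both $\mathcal C_1(G)$ and $\mathcal C_2(G)$ are polynomially equivalent to the minimal permutation degree. Counting active hyperplanes does not suffice here, because two hidden layers can create exponentially many. We study instead the places where the amount of bending changes along a hyperplane.

We then show that a third hidden layer changes the answer. For each fixed $L\ge3$, the cost is polynomially equivalent to the least dimension of a faithful representation over $\mathbb Q$. With unrestricted depth, the least dimension over $\mathbb R$ takes its place, together with $\log|G|$.

Finally, we find the best bounds that depend on the group order alone. A network with $s$ neurons can be faithfully invariant only under groups of order at most $2^{s^2}$, and we construct networks that reach $2^{\Omega(s^2)}$.

Our lower bounds hold for every representation and every faithfully invariant target. Our constructions use representations and targets of our choice. They show that the general lower bounds are nearly optimal, and make no claim about the cost of a prescribed target.

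## 2 Related Work

**Structure of invariant networks.** Earlier work falls into two groups.

*(1) One hidden layer.* Agrawal & Ostrowski (2022) classify shallow invariant ReLU networks by signed permutation representations. Anonymous (n.d.) and Chen et al. (2026) show that such networks become layer-wise equivariant after doubling their size. These are the closest results to ours. Our bound on $\mathcal C_1$ follows from them and is included for comparison.

*(2) Restricted deep models.* Shahverdi et al. (2026) derive layer-wise equivariance from identifiability. Tahmasebi & Weber (2025) prove that exact symmetry by averaging has cost linear in the group size, under their standing conditions. We assume neither identifiability nor a particular mechanism. To our knowledge, no characterization of the symmetry cost was known beyond one hidden layer.

**Depth separation.** Mukherjee & Basu (2017) show that one hidden layer cannot compute the maximum of three numbers. Safran (2026) proves exponential separations between adjacent depths by placing copies of a hard function so that the first layer cannot meet them all. We use the same observation that a layer collapses away from the first-layer hyperplanes. Our gap between two and three hidden layers is smaller than his, but the lower bound applies to every function with the given faithful symmetry.

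**Borrowed techniques.** Dimension counting over $\mathbb Q$ is in the spirit of Shoup & Smolensky (1997). Our treatment of heavy hyperplanes adapts the vertex-cover reduction of Buss & Goldsmith (1993). The deep constructions use sifting along a subgroup chain (Sims, 1970; Beals & Babai, 1993), planar folding (Ben-Tal & Nemirovski, 2001), and the select-then-decode design of Koiran & Sontag (1997).

## 3 Preliminaries

Throughout, $G$ is a nontrivial finite group, $\sigma(t)=\max\{t,0\}$, and $\varphi$ is Euler's function. The letters $c,C$ denote positive absolute constants. For a matrix, $\|\cdot\|_1$ sums the absolute values of the real and imaginary parts of its entries.

The *permutation degree* $\mu(G)$ is the least size of a set on which $G$ acts faithfully. The *rational degree* $d_{\mathbb Q}(G)$ and *real degree* $d_{\mathbb R}(G)$ are the least dimensions of faithful representations over $\mathbb Q$ and $\mathbb R$. They satisfy
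$$d_{\mathbb R}(G)\le d_{\mathbb Q}(G)\le\mu(G)\le|G|.$$

A network with $L$ hidden layers computes
$$F=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1:\mathbb R^n\to\mathbb R,$$
where the $A_l$ are real affine maps. Its *size* is the sum $s=m_1+\dots+m_L$ of its hidden widths. The two-layer networks of Anonymous (n.d.) have $L=1$ and no biases. Appendix A.8 removes the biases from our constructions at a constant factor.

The function $F$ is *invariant* under a representation $\rho$ if $F(\rho_gx)=F(x)$ for all $g\in G$ and $x\in\mathbb R^n$. After a linear change of coordinates, $\rho$ is orthogonal.

## 4 Main Results

We define the symmetry cost, characterize it in three ranges of depth, and separate these ranges. We then give the sharp form of the no-free-lunch theorem.

### 4.1 Problem setting and cost measure

Following Anonymous (n.d.), a *feature* of $F$ is its gradient on a nonempty open set where it is affine. Let $\Gamma(F)$ be the finite set of features and $E(F)$ its span. Then $E(F)^\perp$ consists of the directions along which $F$ is constant. If $F$ is invariant, $G$ permutes $\Gamma(F)$.

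**Definition 4.1 (Symmetry cost).** An invariant function $F$ is *faithfully invariant* if $G$ acts faithfully on $E(F)$. The *symmetry cost* $\mathcal C_L(G)$ is the least size of a network with at most $L$ hidden layers whose output is faithfully invariant under some real representation of $G$. Set $\mathcal C_\infty(G)=\min_L\mathcal C_L(G)$.

Faithfulness excludes only symmetries that move the input along directions which $F$ ignores.

### 4.2 One or two hidden layers: the permutation degree

**Theorem 4.2.** *For every $G$,*
$$\tfrac12\mu(G)\le\mathcal C_1(G)\le\mu(G)\qquad\text{and}\qquad c\,\mu(G)^{1/5}\le\mathcal C_2(G)\le\mu(G).$$

The upper bounds come from the layer-wise equivariant network $\sum_i\sigma(x_i)$. Adding a layer and dropping every constraint on the weights improves on it by at most a polynomial.

### 4.3 Three or more hidden layers: the rational degree

**Theorem 4.3.** *For every $G$ and every integer $L\ge3$,*
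$$d_{\mathbb Q}(G)^{1/L}\le\mathcal C_L(G)\le C\,d_{\mathbb Q}(G)^4.$$

All fixed depths from three hidden layers on are therefore polynomially equivalent.

### 4.4 Unrestricted depth: the real degree

**Theorem 4.4.** *For every $G$,*
$$\max\Big\{d_{\mathbb R}(G),\sqrt{\log_2|G|}\Big\}\le\mathcal C_\infty(G)\le C\,d_{\mathbb R}(G)^{C}\log|G|.$$

The upper bound uses the classification of finite simple groups.

### 4.5 Are the three regimes different?

Both transitions give superpolynomial savings.

**Example 4.5.** *For $k\ge5$, let $G$ be the preimage of the alternating group $A_k\le\mathrm{SO}(k)$ in $\mathrm{Spin}(k)$. Then $\mathcal C_2(G)=k^{\Omega(k)}$ and $\mathcal C_3(G)=O(16^k)$.*

**Example 4.6.** *For an odd prime $p$, the cyclic group $\mathbb Z_p$ has rational degree $p-1$ and real degree $2$. Hence $\mathcal C_L(\mathbb Z_p)\ge(p-1)^{1/L}$ for $L\ge3$, while $\mathcal C_\infty(\mathbb Z_p)=O(\log p)$.*

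### 4.6 A sharp no-free-lunch theorem

**Theorem 4.7.** *Suppose a network of size $s$ with $L$ hidden layers is faithfully $G$-invariant.*

1. *We have $\log|G|\le CLs\log(2s)$. For fixed $L$, this gives $s=\Omega(\log|G|/\log\log|G|)$ as $|G|\to\infty$. The symmetric groups attain this order with $L=1$.*
2. *At any depth, $s\ge\sqrt{\log_2|G|}$. For every $k\ge2$, some network of size at most $16k+2$ is faithfully invariant under a group of order $2^{k^2}$.*

For large $k$, the networks in part 2 have far more symmetries than activation patterns.

## 5 Proof Sketch

This section states the main lemmas and explains their use. Complete proofs are in the appendix.

### 5.1 Lower bounds in Theorems 4.3, 4.4 and 4.7

Restricting a network to $E(F)$ preserves its size and its features. In all lower bounds we therefore assume that $E(F)=\mathbb R^n$ and that $\rho$ is faithful and orthogonal.

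**Lemma 5.1.** *Under this normalization:*

1. *$n\le m_1$ and $|G|\le2^{sn}$;*
2. *$d_{\mathbb Q}(G)\le m_1\cdots m_L$;*
3. *if some $\rho_g$ has an eigenvalue of multiplicative order $N$, then $\varphi(N)\le m_1\cdots m_L$.*

Each feature is a subset sum of vectors indexed by paths through the network. The features thus span a small rational representation, even when the weights are irrational.

### 5.2 Lower bound in Theorem 4.2

With two hidden layers, the amount of bending along a hyperplane can change only across codimension-two flats that lie in first-layer hyperplanes. The group permutes these flats, although it need not permute the first layer.

Hyperplanes containing many flats must belong to the first layer, and few flats lie outside them. This gives a small $G$-stable set of normal vectors. Modulo its span, every active hyperplane can be followed far from the origin, where only $O(s^2)$ normal directions are possible. Together these vectors carry a faithful permutation action.

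### 5.3 Upper bounds in Theorems 4.3 and 4.4

Both constructions place a small bump at each point of a finite invariant set. Invariance requires the shape of the bump to rotate with its center. The network identifies the nearby center and changes coordinates accordingly, using the gate
$$\gamma(y,t)=\sigma(y+t)-\sigma(t)=\begin{cases}y&\text{if }t\ge|y|,\\0&\text{if }t\le-|y|.\end{cases}\tag{1}$$
A penalty sets the output to zero wherever a gate might be in transition.

For a rational representation, Minkowski's theorem supplies centers with small integer coordinates, which one layer can read. For a real representation, the network identifies the center along a chain of subgroups. The next lemma makes each step of the chain cheap.

**Lemma 5.2.** *There is an absolute constant $c_0$ such that every nonabelian finite group $H\le\mathrm U(n)$ admits a complex matrix $Y$ with $2\le|\{hYh^{-1}:h\in H\}|\le n^{c_0}$.*

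## 6 Conclusion

Up to a polynomial, the least cost of exact, faithful invariance is the permutation degree for at most two hidden layers and the rational degree at each larger fixed depth. At unrestricted depth it is the real degree plus $\log|G|$. The group order alone forces only $\Theta(\sqrt{\log|G|})$ neurons. We have not determined the optimal exponents in Theorems 4.2–4.4, nor the cost for a prescribed input representation.

## References

D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.

Anonymous. Intrinsic computational complexity of equivariant neural networks. Manuscript under double-blind review, n.d.

R. Beals and L. Babai. Las Vegas algorithms for matrix groups. *FOCS*, 1993.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

A. Bochert. Ueber die Zahl der verschiedenen Werthe, die eine Function gegebener Buchstaben durch Vertauschung derselben erlangen kann. *Math. Ann.*, 1889.

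J. Buss and J. Goldsmith. Nondeterminism within P. *SIAM J. Comput.*, 1993.

Y. Chen, T. Qin, X. Tian, F. He, and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

M. Collins. On Jordan's theorem for complex linear groups. *J. Group Theory*, 2007.

R. Guralnick and M. Liebeck. Permutation representations of nonsplit extensions involving alternating groups. *Israel J. Math.*, 2019.

P. Koiran and E. Sontag. Neural networks with quadratic VC dimension. *J. Comput. Syst. Sci.*, 1997.

V. Landazuri and G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra*, 1974.

A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv preprint, 2017.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

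V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.

V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 1997.

C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, 1970.

B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.

## A Appendix

### A.1 Proof of Lemma 5.1

A *path* $\pi$ chooses one neuron from each hidden layer. Let $v_\pi$ be the weight vector of its first neuron, multiplied by all later weights along $\pi$, including the output weight. Every feature occurs on an open set with a fixed activation pattern. By the chain rule, it is the sum of $v_\pi$ over the paths whose neurons are all active.

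The features therefore lie in the span of the first-layer weights, so $n\le m_1$. There are at most $2^s$ features, and a group element is determined by its action on $n$ features that form a basis. This proves part 1.

The $\mathbb Q$-span of $\Gamma(F)$ is a faithful rational representation. It lies in the $\mathbb Q$-span of the $m_1\cdots m_L$ vectors $v_\pi$, which proves part 2.

The characteristic polynomial of $g$ on this rational space, evaluated at $\rho_g$, kills every feature and hence all of $\mathbb R^n$. It has rational coefficients and vanishes at every eigenvalue of $\rho_g$. A root of unity of order $N$ has degree $\varphi(N)$ over $\mathbb Q$, which proves part 3. ∎

### A.2 Proof of Theorem 4.2

On a faithful permutation representation, $\sum_i\sigma(x_i)$ is invariant and has every standard basis vector as a feature. This gives both upper bounds.

For the lower bounds, fix a finite $G$-stable arrangement of affine hyperplanes that contains the zero set of every nonconstant affine piece of every preactivation. Then $F$ is affine on each chamber. We call the relatively open faces of codimension one *facets*, and those of codimension two *ridges*.

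Let a facet $f$ lie in a hyperplane $M$ with unit normal $\nu_M$. By continuity of $F$, crossing $f$ in direction $\nu_M$ changes the feature by $\Delta(f)\nu_M$ for a scalar $\Delta(f)$. This scalar is independent of the sign of $\nu_M$ and is preserved by $G$. It is a local version of the feature gap of Anonymous (n.d.). Call $M$ *active* if it contains a facet with $\Delta\ne0$.

**Lemma A.1.** *Let $T$ be a finite $G$-stable set of vectors whose span contains the normals of all active hyperplanes. Then $\mu(G)\le|T|$.*

*Proof.* Features of adjacent chambers are congruent modulo $\operatorname{span}T$. Hence all features are congruent to the mean of $\Gamma(F)$, which $G$ fixes. An element fixing $T$ pointwise thus fixes every feature and is the identity. ∎

For $L=1$, there are at most $s$ active hyperplanes. Their unit normals give $\mu(G)\le2s$.

For $L=2$, write
$$F=\beta_0+\sum_{j=1}^{m_2}\beta_j\sigma(q_j),\qquad q_j=b_j+\sum_{i=1}^{m_1}w_{ji}\sigma(\ell_i),$$
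with $\ell_i$ affine. The *first-layer hyperplanes* are the zero sets of the nonconstant $\ell_i$. Call a ridge *irregular* if, in some hyperplane of the arrangement containing it, the two adjacent facets have different values of $\Delta$. Let $\mathcal Z$ be the set of affine spans of irregular ridges. This set of flats is $G$-stable.

**Step 1. Every flat in $\mathcal Z$ lies in a first-layer hyperplane.**

A ridge contained in no first-layer hyperplane is disjoint from all of them. Near one of its points, every $q_j$ is then affine. On either adjacent facet of a hyperplane $M$, the value of $\Delta$ is $\sum\beta_j\|\nabla q_j\|$, summed over those $j$ whose local affine function has zero set $M$. So the ridge is not irregular.

**Step 2. A small stable set accounts for these flats.**

Call a hyperplane *heavy* if it contains more than $m_1$ flats of $\mathcal Z$. If $M$ is not a first-layer hyperplane, each flat of $\mathcal Z$ in $M$ is the intersection of $M$ with a first-layer hyperplane. So $M$ is not heavy. The unit normals of the heavy hyperplanes thus form a $G$-stable set $T_1$ with $|T_1|\le2m_1$.

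Let $\mathcal Z_0$ be the $G$-stable set of flats of $\mathcal Z$ that lie in no heavy hyperplane. Each lies in a first-layer hyperplane that is not heavy, so $|\mathcal Z_0|\le m_1^2$.

The stabilizer of $Z\in\mathcal Z_0$ acts on the normal plane of $Z$ as a finite subgroup of $\mathrm O(2)$. If its rotation subgroup has order $N$, its orbits in that plane have size at most $2N$. Lemma 5.1 gives $\varphi(N)\le s^2$. Since $\varphi(N)\ge cN^{2/3}$, we have $N=O(s^3)$.

Choose one flat from each orbit in $\mathcal Z_0$ and a basis of its normal plane. Let $T_2$ be the union of the $G$-orbits of these vectors. Then $|T_2|=O(s^3|\mathcal Z_0|)=O(s^5)$.

Put $U=\operatorname{span}(T_1\cup T_2)$. By construction, each $Z\in\mathcal Z$ lies in some hyperplane $M_Z$ whose normal belongs to $U$. Let $P$ be the orthogonal projection onto $W=U^\perp$. It commutes with $G$.

**Step 3. The remaining hyperplanes stay active along $W$.**

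Let $M$ be active with $P\nu_M\ne0$. Then $M$ differs from every $M_Z$. Choose a point $x_M$ outside all $M_Z$, in a facet of $M$ with $\Delta\ne0$. Let $\Omega_M$ be the intersection of $M$ with the chamber of the arrangement $\{M_Z\}$ that contains $x_M$.

The set $\Omega_M$ is convex, is open in $M$, and meets no irregular ridge. Any two facets meeting it are joined by a segment in $\Omega_M$ that passes only through facets and ridges. Hence $\Delta\neq0$ on every facet meeting $\Omega_M$. Since the normals of the $M_Z$ lie in $U$, the set $\Omega_M$ is also invariant under translation by $W\cap\nu_M^\perp$.

**Step 4. These hyperplanes have few normal directions modulo $U$.**

Let $T_3$ consist of the vectors $\pm P\nu_M/\|P\nu_M\|$, for $M$ as in Step 3. It is $G$-stable, and $|T_3|\le2$ if $\dim W\le1$. Suppose $\dim W\ge2$, and put $a_i=P\nabla\ell_i$. At most $2m_1$ vectors of $T_3$ are parallel to a nonzero $a_i$. Consider the hyperplanes $M$ that give the other vectors.

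A generic affine line in $W$ meets each of the finitely many subspaces $W\cap\nu_M^\perp$ in a point $z_M$, with $\langle a_i,z_M\rangle\ne0$ whenever $a_i\ne0$. Each $\langle a_i,\cdot\rangle$ changes sign at most once along this line. So there are at most $m_1+1$ distinct sets
$$I_M=\{i:\langle a_i,z_M\rangle>0\}.$$

For large $R$, consider $x_M+Rz_M\in\Omega_M$. Near this point, a first-layer neuron with $a_i\ne0$ is active exactly when $i\in I_M$. Choose a nearby point of $\Omega_M$ that lies in a facet. Our choice of $M$ ensures that it is not a first-layer hyperplane, so all $q_j$ are affine near that point. Since $\Delta\ne0$ there, $\nu_M$ is a multiple of some $\nabla q_j$. Thus $P\nu_M$ is a multiple of
$$P\nabla q_j=\sum_{i\in I_M}w_{ji}a_i.$$
It follows that $|T_3|\le2m_1+2m_2(m_1+1)$.

The span of $T_1\cup T_2\cup T_3$ contains every active normal. Lemma A.1 gives $\mu(G)=O(s^5)$. ∎

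### A.3 Proof of Theorem 4.3

Lemma 5.1 gives $d_{\mathbb Q}(G)\le s^L$, which is the lower bound.

For the upper bound, let $V$ be an irreducible rational representation of dimension $n$. Let $G$ act diagonally on point clouds $X=(x_1,\dots,x_n)\in(V\otimes\mathbb R)^n$. We construct a nonzero, compactly supported invariant function with three hidden layers and size $O(n^4)$. Such a function is constant along no nonzero direction. Summing these functions, on separate inputs, over the irreducible summands of a smallest faithful rational representation then proves the theorem.

**Stage 1. Find an invariant set with small integer coordinates.**

Choose a $G$-stable lattice $\Lambda\subset V$ and a $G$-invariant rational inner product. The dual lattice $\Lambda^*\subset V$ is also $G$-stable. By Minkowski's theorem, a rank-$n$ lattice of covolume $D$ has a nonzero vector of length at most $\sqrt n\,D^{1/n}$. Take such vectors $u\in\Lambda$ and $v\in\Lambda^*$. The covolumes are reciprocal, so $\|u\|\|v\|\le n$.

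By irreducibility, there are bases $u_1,\dots,u_n\in Gu$ and $v_1,\dots,v_n\in Gv$. By Hadamard's inequality, the second basis generates a sublattice of index at most $n^{n/2}$ in $\Lambda^*$. Extend it to $v_1,\dots,v_k\in Gv$ generating the same lattice $\Lambda'$ as $Gv$, adding only vectors not yet generated. Each addition at least halves the index, so $k\le n+\frac n2\log_2n\le n^2$.

Put $\xi_{ij}(X)=\langle v_i,x_j\rangle$, $Q_{jl}=\langle u_j,u_l\rangle$ and $J=\{-n,\dots,n\}$. Define
$$\mathcal Y'=\{Y:\text{all }\xi_{ij}(Y)\in J\},$$
$$\mathcal Y=\{Y:\text{all }\xi_{ij}(Y)\in\mathbb Z\text{ and all }\langle y_j,y_l\rangle=Q_{jl}\}.$$
The set $\mathcal Y'$ is finite, and $\mathcal Y\subseteq\mathcal Y'$ by Cauchy–Schwarz. The set $\mathcal Y$ contains $(u_1,\dots,u_n)$. It is $G$-stable, because its integrality condition says that each $y_j$ lies in the dual of the stable lattice $\Lambda'$.

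**Stage 2. Define the target.**

For $Y\in\mathcal Y'$, put $A_Y(X)=\sum_{j,l}|\langle y_j,x_l\rangle-Q_{jl}|$. If $Y\in\mathcal Y$, then $Y$ is a basis and $A_Y(X)$ is a norm of $X-Y$. If $Y\notin\mathcal Y$, then $A_Y(Y)>0$. For $\varepsilon>0$, let
$$F(X)=\sum_{Y\in\mathcal Y}\sigma\big(\varepsilon-A_Y(X)\big).$$
This function is nonzero and compactly supported. It is invariant because $A_{gY}(gX)=A_Y(X)$.

Let $B_Y(\delta)$ be the compact set on which $|\xi_{ij}(X)-\xi_{ij}(Y)|\le\delta$ for all $i,j$. Choose $0<\delta\le1/4$ so that:

- every $X$ whose coordinates $\xi_{ij}(X)$ are all within $\delta$ of $J$ lies in some $B_Y(\delta)$ with $Y\in\mathcal Y'$;
- $A_Y>0$ on $B_Y(\delta)$ for each $Y\in\mathcal Y'\setminus\mathcal Y$.

The first condition holds for small $\delta$ because the image of $\xi$ is a linear subspace, at positive distance from the finitely many points of $J^{k\times n}$ outside it. The sets $B_Y(\delta)$ are pairwise disjoint.

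Now choose $\varepsilon$ so small that $A_Y\ge\varepsilon$ on $B_Y(\delta)$ for $Y\in\mathcal Y'\setminus\mathcal Y$, and $\{A_Y<\varepsilon\}\subseteq B_Y(\delta/2)$ for $Y\in\mathcal Y$.

**Stage 3. Build the network.**

Define the penalty
$$p(X)=\frac{2\varepsilon}{\delta}\sum_{i,j}\sigma\Big(\operatorname{dist}(\xi_{ij}(X),J)-\frac\delta2\Big).$$
It vanishes on every $B_Y(\delta/2)$ and is at least $\varepsilon$ outside $\bigcup_YB_Y(\delta)$. Each summand is a piecewise linear function of one linear form, with $O(n)$ pieces. So one hidden layer of size $O(kn^2)=O(n^4)$ computes $p$.

Let $v_1^*,\dots,v_n^*$ be the basis dual to $v_1,\dots,v_n$, and put $\eta_{il}(X)=\langle v_i^*,x_l\rangle$. Take $K\ge4\max|\eta_{il}|$, with the maximum over all indices and all sets $B_Y(\delta)$. With $t$ ranging over $-n+\frac12,\dots,n-\frac12$, define
$$a_{jl}=\sum_{i=1}^n\Big(-n\eta_{il}+\sum_t\gamma\big(\eta_{il},K(\xi_{ij}-t)\big)\Big).$$
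One hidden layer of size $O(n^4)$ computes all $a_{jl}$. On $B_Y(\delta)$ we have $|\xi_{ij}-t|\ge1/4$, and exactly $n+\xi_{ij}(Y)$ thresholds lie below $\xi_{ij}$. By (1), on this set,
$$a_{jl}(X)=\sum_{i=1}^n\xi_{ij}(Y)\,\eta_{il}(X)=\langle y_j,x_l\rangle.$$

Two more hidden layers, of widths $2n^2+1$ and $1$, compute
$$\sigma\Big(\varepsilon-\sigma(p)-\sum_{j,l}|a_{jl}-Q_{jl}|\Big).$$
Outside the sets $B_Y(\delta)$, this output and $F$ both vanish. On $B_Y(\delta)$, the output is $\sigma(\varepsilon-p-A_Y)$. For $Y\notin\mathcal Y$, this is zero. For $Y\in\mathcal Y$, it equals $\sigma(\varepsilon-A_Y)$, since $p=0$ whenever $A_Y<\varepsilon$. The network therefore computes $F$ everywhere. ∎

### A.4 Proof of Lemma 5.2

We first record a consequence of the classification of finite simple groups.

**Lemma A.2.** *Every nonabelian finite simple group $S\le\mathrm{PGL}_n(\mathbb C)$ has a nonidentity element with at most $n^C$ images under $\operatorname{Aut}(S)$.*

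*Proof.* Since $n\ge2$, we may ignore finitely many groups. For $S=A_k$ with $k$ large, the least faithful projective degree is $k-1$. The 3-cycles form an $\operatorname{Aut}(S)$-stable set of size below $k^3$.

For $S$ of Lie type over $\mathbb F_q$, with untwisted rank $r$, the bounds of Landazuri & Seitz (1974) give $n\ge q^{cr}$. If $r\le8$, then $|S|\le q^{248}$ and any nonidentity element works. Otherwise $S$ is classical, and its long root elements form an $\operatorname{Aut}(S)$-stable set. Each is represented by a matrix $I+B$ with $\operatorname{rank}B\le2$, in dimension at most $2r+1$ over a field with at most $q^2$ elements. There are $q^{O(r)}$ such matrices. ∎

Now let $H\le\mathrm U(n)$ be nonabelian. It has an irreducible constituent of degree at least two, and a matrix on that constituent can be extended by zero. So we may assume that $H$ is irreducible with $n\ge2$. Let $Z$ be its subgroup of scalars, and let $N/Z$ be a minimal normal subgroup of $H/Z$.

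If $N$ is abelian, it has between $2$ and $n$ common eigenspaces, which $H$ permutes transitively. Take $Y$ to be the orthogonal projection onto one of them.

Suppose $N$ is nonabelian. By minimality, its center is $Z$. Any $Y\in N\setminus Z$ has at least two conjugates, by Schur's lemma. All its conjugates have the same determinant, so each coset of $Z$ contains at most $n$ of them. It therefore suffices to find a nonidentity element of $N/Z$ with $n^{O(1)}$ conjugates under $H$.

If $N/Z$ is abelian, each $x\in N\setminus Z$ is conjugate to $\omega x$ for a scalar $\omega\ne1$. Hence $\operatorname{tr}x=0$. Representatives of distinct cosets are then orthogonal under $(x,y)\mapsto\operatorname{tr}(x^*y)$, so $|N/Z|\le n^2$.

Otherwise $N/Z=S_1\times\dots\times S_t$, where $H$ permutes the isomorphic nonabelian simple factors. Their preimages $N_i$ commute with one another. Indeed, for $i\neq j$, commutation with a fixed element of $N_j$ defines a homomorphism from the perfect group $S_i$ to the abelian group $Z$.

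Choose noncommuting $y_i,z_i\in N_i$. Applying $B\mapsto Bz_i-z_iB$ to a linear relation among $y_1,\dots,y_t$ shows that its $i$-th coefficient vanishes. Thus $t\le n^2$. By Lemma A.2, some nonidentity element of $S_1$ has at most $tn^C$ conjugates. ∎

### A.5 Proof of Theorem 4.4

Lemma 5.1 gives $d_{\mathbb R}(G)\le s$ and $|G|\le2^{s^2}$. For the upper bound, let $G\le\mathrm O(n)$, with $n=d_{\mathbb R}(G)$, act on $\mathbb R^{n\times n}$ by left multiplication.

**Stage 1. Reduce every group element to the identity.**

A *test* is a pair $(\lambda,h)$. Here $h\in G$, and $\lambda:\mathbb R^{n\times n}\to\mathbb R$ has no zero on $G$ and is computed by one hidden layer of size $O(n^2)$. The test replaces $X$ by $hX$ if $\lambda(X)>0$, and otherwise leaves $X$ unchanged.

For each nontrivial $H\le G$, we find a proper subgroup $H'$ and a sequence of at most $2n^{c_0}\log_2[H:H']$ tests that sends $H$ into $H'$.

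If $H$ is nonabelian, take $Y$ from Lemma 5.2 and let $H'$ be its centralizer in $H$. For each conjugate $Y'\ne Y$, choose $h\in H$ with $hY'h^{-1}=Y$, and put
$$\lambda(X)=\eta-\|XY-Y'X\|_1.$$
Here $\eta>0$ is smaller than every nonzero value of this norm on $G$. The test moves $g\in H$ exactly when $gYg^{-1}=Y'$, and then $hg\in H'$. None of these tests moves an element of $H'$.

If $H$ is abelian, take a common unit eigenvector $w\in\mathbb C^n$ whose character $\chi(g)=w^*gw$ is nontrivial on $H$. Let $H'=\ker\chi$, $N=[H:H']$ and $\zeta=e^{2\pi i/N}$. For $j=\lceil\log_2N\rceil-1,\dots,0$, a line in $\mathbb C$ strictly separates the arc $\{\zeta^a:2^j\le a<N\}$ from the other $N$-th roots of unity. Perturb it to avoid $\{w^*gw:g\in G\}$. This gives an affine function $\lambda$ of $w^*Xw$, positive on the arc. Pair it with an $h\in H$ satisfying $\chi(h)=\zeta^{-2^j}$. These tests remove the binary digits of the exponent $a$ in turn.

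Concatenating along a subgroup chain gives $T\le2n^{c_0}\log_2|G|$ tests $(\lambda_t,h_t)$ that send every $g\in G$ to $I$.

**Stage 2. Implement the tests.**

Put $B_g=\{X:\|g^{-1}X-I\|_1\le\varepsilon\}$, so that $hB_g=B_{hg}$. Choose $0<\varepsilon<1$ so that these compact convex sets are disjoint and no $\lambda_t$ vanishes on them. Choose $K$ so that $K|\lambda_t(X)|\ge1+\|(h_t-I)X\|_1$ on all of them.

Starting from $X_0=X$ and $p_0=0$, let $D_t=(h_t-I)X_{t-1}$ and compute
$$X_t=X_{t-1}+\gamma\big(D_t,K\lambda_t(X_{t-1})\big),$$
$$p_t=p_{t-1}+\sigma\big(1+\|D_t\|_1-K|\lambda_t(X_{t-1})|\big),$$
with $\gamma$ applied entrywise. Values pass through layers by $x=\sigma(x)-\sigma(-x)$, so each step costs $O(n^2)$ neurons. The output is $\sigma(\varepsilon-p_T-\|X_T-I\|_1)$.

On $B_g$, every test has the same outcome as for $g$. Hence $X_T=g^{-1}X$ and $p_T=0$.

Conversely, suppose the output is positive. Then $p_T<1$, so $K|\lambda_t(X_{t-1})|>\|D_t\|_1$ at every step. By (1), $X_T=hX$ for some $h\in G$. Also $X_T\in B_I$, so $X\in B_{h^{-1}}$.

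The network therefore computes
$$\sum_{g\in G}\sigma\big(\varepsilon-\|g^{-1}X-I\|_1\big)$$
everywhere. This function is invariant, nonzero and compactly supported, hence faithfully invariant. The size is $O(n^{c_0+2}\log|G|)$. ∎

### A.6 Proof for Example 4.5

By Theorems 4.2 and 4.3, it suffices to show $d_{\mathbb Q}(G)\le2^k$ and $\mu(G)\ge\lceil k/3\rceil!$. Permutation degrees of such extensions are studied by Guralnick & Liebeck (2019). We give a direct proof using the argument of Bochert (1889).

The group $G$ is generated by the Clifford products $\pm(e_a-e_b)(e_c-e_d)/2$ with $a\ne b$ and $c\ne d$. It acts faithfully by left multiplication on the rational Clifford algebra, which has dimension $2^k$.

In a faithful permutation action of $G$, some point stabilizer omits $-1$. It maps isomorphically onto a subgroup $H\le A_k$, and the corresponding orbit has size $k!/|H|$. Both lifts of a double transposition square to $-1$, so $H$ contains no double transposition.

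Two 3-cycles with distinct, intersecting supports generate $A_4$ or $A_5$, and both contain double transpositions. So the distinct supports of 3-cycles in $H$ are disjoint. Deleting one point from each leaves a set $D$ of at least $2k/3$ points that supports no 3-cycle of $H$.

Let $\Sigma\subseteq D$ be a largest set that supports no nonidentity element of $H$. Suppose $|\Sigma|<|D|/2$. Then $D\setminus\Sigma$ supports some $g\in H$ that moves a point $i$. Likewise, $\Sigma\cup\{i\}$ supports a nonidentity $h\in H$, which must move $i$. The two supports meet exactly in $i$, so $[g,h]$ is a 3-cycle supported in $D$, a contradiction.

Thus $|\Sigma|\ge k/3$. Since $H\cap\operatorname{Sym}(\Sigma)$ is trivial, $k!/|H|\ge|\Sigma|!$. ∎

### A.7 Proof of Theorem 4.7

**Part 1.** Collins (2007) proved, using the classification, that for $m\ge71$ every finite subgroup of $\mathrm{GL}_m(\mathbb C)$ has an abelian normal subgroup of index at most $(m+1)!$. Since $n\le s$, we can apply this with $m=\max\{s,71\}$.

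Diagonalize the abelian subgroup. Each of its $n$ diagonal characters has a cyclic image, whose order $N$ satisfies $\varphi(N)\le s^L$ by Lemma 5.1. Using $N\le2\varphi(N)^2$, we obtain
$$|G|\le(m+1)!\,(2s^{2L})^s.$$
This gives the stated bound. The function $\sum_{i=1}^k\sigma(x_i)$ attains its order, with $s=k$ and $|G|=k!$.

**Part 2.** The lower bound follows from Lemma 5.1. For the construction, let $G=(\mathbb Z_{2^k})^k$ act on $(u,z_1,\dots,z_k)\in\mathbb R\times\mathbb C^k$ by rotating each $z_j$ separately.

For $y_0\in\mathbb C$, define
$$y_t=e^{-i\pi/2^t}\big(\operatorname{Re}y_{t-1}+i|\operatorname{Im}y_{t-1}|\big),\qquad\psi(y_0)=\operatorname{Re}y_k.$$
Each step preserves the modulus, and the arguments satisfy $\theta_t=|\theta_{t-1}|-\pi/2^t$, starting from $\theta_0\in[-\pi,\pi]$. By induction, $|\theta_t|$ is the distance from $\theta_0$ to a fixed coset of $(2\pi/2^t)\mathbb Z$. Hence $\psi$ is invariant under $\mathbb Z_{2^k}$, and $\psi(y)\ge|y|\cos(\pi/2^k)\ge|y|/2$. It is computed by $k$ layers of four neurons.

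Let
$$r_j(u)=\sigma(u-2j+1)-2\sigma(u-2j)+\sigma(u-2j-1).$$
These are nonnegative tent functions, and at most one is nonzero at any $u$. The function
$$F=\sum_{j=1}^k\sigma\big(r_j(u)-2\psi(z_j)\big)$$
is $G$-invariant. Near $u=2j$ it depends only on $(u,z_j)$, with a strict maximum at $(2j,0)$. So it is constant along no nonzero direction, and is faithfully invariant.

One copy of $\psi$ suffices to compute $F$. For $r\ge0$, the expression $\sigma(a+r)-\sigma(a-r)-r$ clips $a$ to $[-r,r]$. Clip both real coordinates of each $z_j$ to $[-r_j,r_j]$, and let $y$ be the sum of the results. With $r=\sum_jr_j$, we claim that
$$F=\sigma\big(r-2\psi(y)\big).$$
If $r=0$, both sides vanish. Otherwise $r=r_j$ for one $j$, and $y$ is the clipped $z_j$. If clipping leaves $z_j$ unchanged, the two sides agree. If not, then $|y|\ge r$ and $|z_j|\ge r$, so both sides vanish.

The first layer uses $3k$ neurons for the tents and $4k$ to carry the $z_j$. The second uses $4k$ for clipping and one to carry $r$. The next $k$ layers use five neurons each, to compute $\psi(y)$ and carry $r$. The last uses one. The total is $16k+2$. ∎

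### A.8 Removing biases

The outputs constructed in A.3, A.5 and A.7 are sums of terms $\sigma(q(x))$, where $q$ is a last-layer preactivation that is bounded above. Add an input $t$ fixed by $G$, carry it with two extra neurons per layer, and multiply every bias by $t$. This at most triples the size and preserves the depth.

Each $q$ becomes a Lipschitz function $\hat q(x,t)$, equal to $t\,q(x/t)$ for $t>0$. By continuity, $\hat q(x,0)\le0$. Let $K$ be its Lipschitz constant, and replace $\sigma(q)$ by $\sigma(\hat q-K\sigma(-t))$. The resulting network has no biases. It computes $tF(x/t)$ for $t>0$ and zero for $t\le0$, so it is again faithfully invariant. ∎
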